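\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{topsep=2pt,leftmargin=*}
\allowdisplaybreaks

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cLwd}{\mathcal{L}_{\lambda}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eL}{\epsilon_{\mathcal{L}}}
\newcommand{\eah}{\epsilon_{\rm ah}}
\newcommand{\Elay}{E_{\rm PV,layer}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Prediction Variation Bound for Neural Networks under Gradient Descent with Weight Decay}
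\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of a network depends on how much it oscillates between its training inputs. Wang, Kevrekidis and Belkin bound this prediction variation along gradient descent (GD) with weight decay $\lambda$, by propagating an approximate Euler identity through the layers and solving a recursion for every cell and layer. In this paper, we prove their theorem, including its layerwise and cellwise forms, from two elementary facts: the variation is quadratic in the last layer, and weight decay controls the norm of that layer. The proof uses no homogeneity, analyticity, or genericity, and it gives geometric decay down to a single remainder proportional to the empirical gradient. One of our constants is of order $1/\lambda$. We show that this order is necessary already for two residual blocks, so the smaller value computed in the original appendix is not valid. We also show that boundedness of the iterates, on which both arguments rely, cannot be omitted, and we prove it under a weaker condition than before.
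\end{abstract}

\tableofcontents

\section{Introduction}

A network that fits its training data generalizes when it also behaves well between the training inputs. One classical way to make this precise is to bound the size of the weights \citep{bartlett1998}, which weight decay is designed to keep small \citep{krogh1991}. Another is to divide the sample space into cells on which the loss varies little \citep{xu2012}.

The evolution of these quantities during training has received renewed attention because of grokking, in which the test error falls long after the training error \citep{power2022}. \citet{liu2023} attribute the delay to the exponential decay of the weight norm, and related mechanisms are analyzed by \citet{lyu2024}, \citet{boursier2025}, and \citet{khanh2026}. For homogeneous networks, Euler's identity converts the decay of the weights into a decay of the output \citep{lewkowycz2020}. Residual networks are not homogeneous, and \citet{cai2025} study them through bounds on the error in that identity.

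\citet{wkb2026}, cited below as [WKB], combine the cellwise and dynamical viewpoints for the residual networks of \citet{wang2026}. Their main result [WKB, Theorem~5, with complete form in Theorem~6] bounds the oscillation of the network within cells along GD with weight decay. Their argument is the only one we know. It differentiates each layerwise variation in every parameter block, follows approximate homogeneity through products of Jacobians, solves a one-step recursion, and estimates the resulting constants [WKB, Lemmas~12--15]. We ask:
\begin{center}
\emph{Can the bound be proved without following homogeneity through the layers,\\ and how large must its constants be?}
\end{center}

It can, because the last layer multiplies every term of the network. Our contributions are the following.
\begin{itemize}
\item For the optimization dynamics, one Lyapunov function shows that the iterates stay bounded and the regularized objective decreases (Lemma~\ref{lem:descent}). This also gives short proofs of the two convergence theorems of [WKB].
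\item For the generalization dynamics, we prove the main theorem of [WKB] without its homogeneity assumption (Theorem~\ref{thm:main}). The total, layerwise, and cellwise variations are treated at once, and none of them is differentiated. The whole proof consists of Appendices~\ref{app:descent} and~\ref{app:main}.
\item We account for the two differences from the presentation in [WKB]:
\begin{itemize}
\item The theorem asserts that certain constants, independent of time, exist. Our constant $S_V$ may exceed the value in the appendix of [WKB] by a factor $4/\lambda$. A factor of this order is necessary (Proposition~\ref{prop:sharp}), because the original computation overlooks the skip connections. For the terms where that computation is valid, our method avoids the factor too (Proposition~\ref{prop:euler}).
\item We state explicitly that the iterates are bounded. This holds in every case covered by the argument of [WKB], and the theorem is false without it (Proposition~\ref{prop:diverge}).
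\end{itemize}
\end{itemize}

The tools are standard. In particular, unrolling the weight decay recursion is a familiar step; see, for example, \citet[Section~4]{kuzborskij2025}. Our contribution is the observation that these tools suffice, together with the two examples.

\paragraph{Notations.} The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The open and closed balls of radius $r$ about the origin are $B(r)$ and $\bar B(r)$. Subscripts on $\theta$ index parameter blocks, and superscripts index iterations.

\section{Optimization Theory}

In this section, we fix the setting and control the GD trajectory. For $L\ge1$ and $\theta=(\theta_0,\dots,\theta_L)$, the network is
\[
u_0=x,\qquad u_{\ell+1}=u_\ell+\varphi_\ell(\theta_\ell;u_\ell)\quad(0\le\ell<L),\qquad f(\theta;x)=\varphi_L(\theta_L;u_L).
\]
Given data $(x_i,y_i)\in\Omega\times\RR^d$ with $\Omega\subseteq\RR^d$, the empirical loss, the regularized objective, and the GD update are
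\[
\cL(\theta)=\frac1{2N}\sum_{i=1}^N\|y_i-f(\theta;x_i)\|^2,\qquad
\cLwd(\theta)=\cL(\theta)+\frac\lambda2\|\theta\|^2,\qquad
\theta^{k+1}=\theta^k-\eta\nabla\cLwd(\theta^k).
\]

\subsection{Preliminaries}

Following \citet{wang2026}, we call a $C^1$ loss \emph{poly-smooth} if, for a polynomial $S$ with nonnegative coefficients,
\[
\|\nabla\cL(\theta)-\nabla\cL(\theta')\|\le S(\dots,\max\{\|\theta_j\|,\|\theta_j'\|\},\dots)\,\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'.
\]

\begin{assumption}[Training]\label{as:train}
The loss $\cL$ is poly-smooth. For some $\rho>0$, $\eL\ge0$, and $0<\delta<2$, we have $0<\lambda<1/(2\rho)$ and, with
\begin{gather*}
\rho_\lambda=\frac{\rho}{1-2\rho\lambda},\qquad
R_\lambda^2=\|\theta^0\|^2+\frac{2(2\rho_\lambda+1)}{\delta+\lambda(2\rho_\lambda+1)}\cL(\theta^0),\\
\sL_\lambda=S\Big(\dots,R_\lambda+\sup_{\bar B(R_\lambda)}\|\nabla_{\theta_j}\cLwd\|,\dots\Big)+\lambda,
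\end{gather*}
the following two conditions hold.
\begin{enumerate}
\item \textbf{Dissipativity.} $\ip{\nabla\cL(\theta)}{\theta}\ge-\rho\|\nabla\cL(\theta)\|^2$ whenever $\theta\in\bar B(R_\lambda)$ and $\|\nabla\cL(\theta)\|>\eL$.
\item \textbf{Learning rate.} $0<\eta\le\min\{(2-\delta)/\sL_\lambda,\,1/\lambda,\,1\}$.
\end{enumerate}
\end{assumption}

These are among the hypotheses of [WKB, Theorem~1]. Dissipativity is stated there on the open ball and extends to the closure by continuity. We do not need the other hypotheses on analyticity, Jacobian rank, the law of the inputs, or stationarity of the origin. We also exclude no initializations or learning rates, and do not rescale the blocks.

\subsection{Decay of the regularized objective}

\begin{lemma}[Boundedness and descent]\label{lem:descent}
Under Assumption~\ref{as:train}, suppose $\|\theta^0\|\ge\eL/\lambda$. Then, for every $k\ge0$, we have $\theta^k\in\bar B(R_\lambda)$ and
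\begin{equation}\label{eq:descent}
\cLwd(\theta^{k+1})\le\cLwd(\theta^k)-\eta\Big(1-\frac{\eta\sL_\lambda}2\Big)\|\nabla\cLwd(\theta^k)\|^2.
\end{equation}
\end{lemma}

The corresponding step in [WKB, Lemma~9] keeps the iterates in the ball only while $\|\theta^j\|\ge2\eL/\lambda$ at all earlier times $j\ge0$. Here half that threshold is required, at time zero alone. The idea of paying for growth of the norm by a decrease of the objective comes from \citet{wang2026} and [WKB]. We write it as a Lyapunov function and treat small gradients by the triangle inequality.

\subsection{Convergence to a neighbourhood of global minimizers}

Lemma~\ref{lem:descent} also yields [WKB, Theorem~2], which is not needed for the main theorem. In this subsection let $\eL>0$, and put
\begin{gather*}
r=\frac{2\eL}\lambda,\qquad \epsilon_\eta=\eta\sup_{\bar B(R_\lambda)}\|\nabla\cLwd\|,\qquad \cM=\{\theta\in B(R_\lambda):\cL(\theta)=0\},\\
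\zeta=\sqrt{\frac2\lambda}\max_{r\le\|\theta\|\le R_\lambda}\frac{\dist(\theta,\cM)}{\|\theta\|},\qquad
\sL_\cA=\sup_{\theta\in\bar B(R_\lambda),\,\theta^*\in\cA}S(\dots,\max\{\|\theta_j\|,\|\theta_j^*\|\},\dots)\quad(\cA\subseteq\cM).
\end{gather*}

\begin{assumption}[Separation]\label{as:sep}
For some nonempty compact $\cM_0\subseteq\cM$, the set $B(R_\lambda)\setminus\cM_0$ is the union of two disjoint open sets, one containing $\theta^0$ and the other containing $B(r+\epsilon_\eta)$.
\end{assumption}

\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:train} and~\ref{as:sep}, there are $K_1<\infty$ and $K_1\le K_2\le\infty$ such that
\[
\cLwd(\theta^k)\le\Big(1-\eta\Big(1-\frac{\eta\sL_\lambda}2\Big)\frac{\lambda}{\sL_\cM\zeta^2+2}\Big)^k\cLwd(\theta^0)\qquad\text{for }k\le K_2.
\]
Moreover, $\cL(\theta^k)\le\frac12\sL_{\cM_0}\epsilon_\eta^2$ and $\|\nabla\cL(\theta^k)\|\le\sL_{\cM_0}\epsilon_\eta$ for $K_1\le k\le K_2$.
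\end{theorem}

The proof in Appendix~\ref{app:opt} keeps the gradient bound and the crossing argument of [WKB], and omits their analysis of local minimizers. Their Theorem~1 is recovered in the same place.

\section{Generalization Theory}

In this section, we state the main theorem and examine its constants. Let $\pi$ be the population distribution on $\Omega$. Fix a measurable partition $\{\Omega_i\}$ of $\Omega$, up to $\pi$-null sets, with $x_i\in\Omega_i$ and $\pi(\Omega_i)>0$. Write $\bar x=x_i$ for $x\in\Omega_i$. In [WKB], the population error is bounded by the sum of a data error, an optimization error, and the prediction variation error
\[
E_{\rm PV}(\theta)=3\,\EE_{x\sim\pi}\|f(\theta;x)-f(\theta;\bar x)\|^2.
\]

\begin{assumption}[Architecture]\label{as:arch}
The last layer is linear, $\varphi_L(\theta_L;u)=\theta_Lu$. The other blocks are Lipschitz on bounded sets, and $\Omega$ is bounded.
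\end{assumption}

The three conditions follow from Assumptions~6, 3, and~7 of [WKB], respectively; the last of these bounds the diameter of each cell. With $u_\ell(x)$ denoting the hidden state at input $x$, define
\begin{gather*}
V_{\rm pre}(\theta)=\EE_{x\sim\pi}\|\theta_L(x-\bar x)\|^2,\qquad
V_\ell(\theta)=\EE_{x\sim\pi}\big\|\theta_L\big(\varphi_\ell(\theta_\ell;u_\ell(x))-\varphi_\ell(\theta_\ell;u_\ell(\bar x))\big)\big\|^2,\\
\Elay=3(L+1)\Big(V_{\rm pre}+\sum_{\ell=0}^{L-1}V_\ell\Big).
\end{gather*}
Since $u_L=x+\sum_{\ell<L}\varphi_\ell(\theta_\ell;u_\ell)$, the Cauchy--Schwarz inequality gives $E_{\rm PV}\le\Elay$. We use only the form that these quantities share.

\begin{definition}[Variation]
A \emph{variation} is a function $V(\theta)=\EE_{x\sim\nu}\|\theta_Lh(\theta_0,\dots,\theta_{L-1};x)\|^2$, where $\nu$ is a probability measure on $\Omega$ and, on every ball of parameters, $h$ is bounded and Lipschitz uniformly in $x$.
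\end{definition}

By Assumption~\ref{as:arch}, $E_{\rm PV}$, $V_{\rm pre}$, and $V_\ell$ are variations. So are their cellwise versions, for which $\nu=\pi(\cdot\mid\Omega_i)$. So are the bias and variance parts considered in [WKB], in which one term of the difference is replaced by its cell mean.

On a closed ball $B$ about the origin, every variation has finite constants $Q_V$ and $\Lambda_V$ with
\begin{equation}\label{eq:QL}
V(\theta)\le Q_V\|\theta_L\|^2,\qquad |V(\theta)-V(\theta')|\le\Lambda_V\|\theta-\theta'\|\qquad(\theta,\theta'\in B).
\end{equation}
Indeed, $Q_V=\sup\|h\|^2$ works, and products and averages of uniformly bounded, uniformly Lipschitz functions are Lipschitz. We take the least such constants. From now on $B$ contains all the iterates, with $B=\bar B(R_\lambda)$ when $\|\theta^0\|\ge\eL/\lambda$. For $K_0,k\ge0$ we write
\[
G=\max_{K_0\le j\le K_0+k}\|\nabla\cL(\theta^j)\|.
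\]

\subsection{Dynamics of the prediction variation error}

In [WKB], $\eah$ bounds the error in Euler's identity for each block. Below it may be any nonnegative number.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:train} and~\ref{as:arch}, suppose the iterates are bounded, as is automatic when $\|\theta^0\|\ge\eL/\lambda$. There are $C_{\rm ah},C_{\rm grad},S_V>0$, independent of $k$ and $K_0$, such that for all $K_0,k\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
E_{\rm PV}(\theta^{K_0+k})&\le\Elay(\theta^{K_0+k})\\
&\le(1-2\eta\lambda)^k\Elay(\theta^{K_0})+3L(L+1)(L+3)C_{\rm ah}\eah\\
&\quad+\frac{3(L+1)^2S_V}{2-\eta\sL_\lambda}\cLwd(\theta^{K_0})
+\frac{3(L+1)C_{\rm grad}}{\lambda}\Big(\frac12+\sum_{\ell=0}^{L-1}\frac1{\ell+2}\Big)G.
\end{aligned}
\end{equation}
More generally, for every variation $V$ and every $q\in[-1,1]$,
\begin{equation}\label{eq:each}
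V(\theta^{K_0+k})\le q^kV(\theta^{K_0})+\frac{8Q_V/\lambda}{2-\eta\sL_\lambda}\cLwd(\theta^{K_0})+\frac{\Lambda_V}\lambda G.
\end{equation}
In \eqref{eq:main}, $C_{\rm ah}$ is arbitrary, and any $S_V\ge\frac8\lambda\max Q_V$ and $C_{\rm grad}\ge(L+1)\max\Lambda_V$ will do, with maxima over $V_{\rm pre},V_0,\dots,V_{L-1}$. If $\|\theta^0\|\ge\eL/\lambda$, the last term of \eqref{eq:each} can be deleted, and $C_{\rm grad}$ is arbitrary as well.
\end{theorem}

Inequality \eqref{eq:main} is [WKB, Theorem~5]. The layerwise and cellwise forms [WKB, Theorem~6 and Lemmas~4 and~15] follow from \eqref{eq:each}, again with the present constants, by taking
\[
q=1-2\Big(\sum_{j=0}^\ell s_{j,\rm in}+\ell+2\Big)\eta\lambda
\]
for layer $\ell$, or its cellwise analogue. Here $s_{j,\rm in}\ge0$ are the local homogeneity degrees of [WKB], whose proofs take these factors to be nonnegative.

Under the hypotheses of Lemma~\ref{lem:descent}, the reason for the theorem fits in one line:
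\begin{equation}\label{eq:line}
V(\theta^{K_0+k})\le Q_V\|\theta_L^{K_0+k}\|^2\le\frac{2Q_V}\lambda\cLwd(\theta^{K_0+k})\le\frac{2Q_V}\lambda\cLwd(\theta^{K_0}).
\end{equation}
Thus the term containing the regularized objective already dominates the left side of \eqref{eq:main}. To see actual decay, one should use the sharper estimate that follows.

\subsection{Layerwise and cellwise decay}

The next lemma compares GD with pure shrinking of the parameters.

\begin{lemma}\label{lem:decay}
Suppose $0<\eta\lambda\le1$ and the iterates lie in $B$. Let $t=(1-\eta\lambda)^k$. Every variation satisfies
\begin{equation}\label{eq:compare}
\big|V(\theta^{K_0+k})-V(t\theta^{K_0})\big|\le\frac{\Lambda_V}\lambda G,
\end{equation}
and consequently
\begin{equation}\label{eq:decay}
V(\theta^{K_0+k})\le(1-\eta\lambda)^{2k}Q_V\|\theta_L^{K_0}\|^2+\frac{\Lambda_V}\lambda G.
\end{equation}
\end{lemma}

Of the three remainders in \eqref{eq:main}, only the gradient term survives in \eqref{eq:decay}. The constants $Q_V$ and $\Lambda_V$ depend on $\lambda$ only through the radius of $B$. The quantity that contracts is the envelope $Q_V\|\theta_L\|^2$; the variation itself may rise before it falls.

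\subsection{Necessity of the constant and of boundedness}

The appendix of [WKB] takes $S_V$ to be a common Lipschitz constant of $\nabla V_{\rm pre},\nabla V_0,\dots,\nabla V_{L-1}$ on the ball. A variation is a quadratic form in $\theta_L$, so such a constant is at least $2\max Q_V$. Hence, when $\|\theta^0\|\ge\eL/\lambda$, Theorem~\ref{thm:main} holds with the original $C_{\rm ah}$ and $C_{\rm grad}$, and with the original $S_V$ multiplied by $4/\lambda$. The order of this factor cannot be improved.

\begin{proposition}\label{prop:sharp}
There is a network with two linear residual blocks and the following property. For every $0<\lambda\le1/6$ and all prescribed $C_{\rm ah},C_{\rm grad}$, there is a nonempty open set of training inputs, initializations, learning rates, and block scales on which the hypotheses of \textup{[WKB, Theorem~5]} hold with $\eah=0$, $R_\lambda<8$, and $\|\theta^0\|>2\eL/\lambda$, but \eqref{eq:main} fails for $S_V\le1/(100\lambda)$.
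\end{proposition}

For a fixed network and a bounded radius, the constants in the appendix of [WKB] stay bounded as $\lambda\to0$. They are therefore not valid in general. The discrepancy arises in [WKB, Lemma~12], where rescaling an earlier block is treated as rescaling the whole hidden state $u+\varphi(\theta;u)$, although the summand $u$ does not move. The terms $V_{\rm pre}$ and $V_0$ involve no earlier block and are unaffected. For them, \eqref{eq:compare} gives constants without the factor $1/\lambda$.

\begin{proposition}\label{prop:euler}
In the setting of Lemma~\ref{lem:decay}, let $V$ be a $C^1$ variation with $\ip{\nabla V(\theta)}{\theta}\ge\kappa(V(\theta)-\beta)$ on $B$, where $\beta\ge0$ and $0<\kappa\eta\lambda\le1$. Then
\[
V(\theta^{K_0+k})\le(1-\kappa\eta\lambda)^kV(\theta^{K_0})+\beta+\kappa\eta Q_V\cLwd(\theta^{K_0})+\frac{\Lambda_V}\lambda G.
\]
Under the hypotheses of \textup{[WKB, Theorem~5]}, the differential inequality holds on $\bar B(R_\lambda)$ for $V_{\rm pre}$ with $\kappa=2$, $\beta=0$, and for $V_0$ with $\kappa=2(s_{0,\rm in}+2)$, $\beta=R_\lambda^2Q_{V_0}^{1/2}\eah$.
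\end{proposition}

Boundedness of the iterates is not listed in the statement of [WKB, Theorem~5], but its proof uses suprema over $B(R_\lambda)$ throughout. Some such condition is needed.

\begin{proposition}\label{prop:diverge}
There is a network with one polynomial block, and a nonempty open set of training inputs, initializations, learning rates, and block scales, on which the listed hypotheses of \textup{[WKB, Theorem~5]} hold, GD diverges, and \eqref{eq:main} fails for every choice of constants.
\end{proposition}

\subsection{Sufficient condition for generalization: grokking}

Inserting the gradient bound of Theorem~\ref{thm:opt} into \eqref{eq:decay} gives a counterpart of [WKB, Corollary~3].

\begin{corollary}
Under Assumptions~\ref{as:train}--\ref{as:arch}, if $K_1\le K_0\le K_0+k\le K_2$, then every variation satisfies
\[
V(\theta^{K_0+k})\le Q_VR_\lambda^2e^{-2\eta\lambda k}+\frac{\Lambda_V\sL_{\cM_0}\epsilon_\eta}{\lambda}.
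\]
\end{corollary}

The first term falls below $\epsilon$ after $(2\eta\lambda)^{-1}\log(Q_VR_\lambda^2/\epsilon)$ steps near the global minimizers. As in [WKB], the conclusion is conditional on the trajectory remaining there that long.

\section{Discussions}

The prediction variation bound follows from a linear last layer and weight decay. It holds for arbitrary Lipschitz blocks once the training assumptions are met and the iterates are bounded. Because \eqref{eq:each} is true for every $q\in[-1,1]$, an inequality of that form does not show that deeper layers contract faster. By \eqref{eq:compare}, differences between layers in the small-gradient regime are instead determined by the functions $t\mapsto V_\ell(t\theta)$, which can be studied for each architecture. Our examples are worst cases, and they leave room for better constants on particular data sets.

\appendix
\section*{Appendix}

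\section{Optimization}

\subsection{Boundedness and descent}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $\theta=\theta^k$, $\theta^+=\theta^{k+1}$, and $v=\nabla\cLwd(\theta)$. If $\theta\in\bar B(R_\lambda)$, then, as $\eta\le1$, the block norms along $[\theta,\theta^+]$ are at most the arguments of $S$ in $\sL_\lambda$. So $\nabla\cLwd$ is $\sL_\lambda$-Lipschitz on this segment, and integrating along it gives \eqref{eq:descent}.

Set $A=2(2\rho_\lambda+1)/\delta$ and $H(w)=\|w\|^2+A\cLwd(w)$. Then
\[
H(w)\ge(1+A\lambda/2)\|w\|^2,\qquad H(\theta^0)=(1+A\lambda/2)R_\lambda^2,
\]
so it suffices to prove $H(\theta^k)\le H(\theta^0)$ for all $k$. Assume this up to time $k$. Then \eqref{eq:descent} holds up to time $k$, and $\cLwd(\theta^+)\le\cLwd(\theta)\le\cLwd(\theta^0)$.

\textbf{Case 1: $\|\nabla\cL(\theta)\|\le\eL$.} Since $\eL\le\lambda\|\theta^0\|$,
\[
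\|\theta^+\|\le(1-\eta\lambda)\|\theta\|+\eta\lambda\|\theta^0\|\le\max\{\|\theta\|,\|\theta^0\|\}.
\]
Hence $H(\theta^+)\le\max\{H(\theta),H(\theta^0)\}=H(\theta^0)$.

\textbf{Case 2: $\|\nabla\cL(\theta)\|>\eL$.} Substituting $\nabla\cL(\theta)=v-\lambda\theta$ in the dissipativity condition gives
\[
(1-2\rho\lambda)\ip v\theta+\rho\|v\|^2\ge\lambda(1-\rho\lambda)\|\theta\|^2\ge0,
\]
so $\ip v\theta\ge-\rho_\lambda\|v\|^2$. By \eqref{eq:descent} and $1-\eta\sL_\lambda/2\ge\delta/2$,
\[
\|\theta^+\|^2-\|\theta\|^2\le\eta(2\rho_\lambda+1)\|v\|^2\le A\big(\cLwd(\theta)-\cLwd(\theta^+)\big).
\]
Hence $H(\theta^+)\le H(\theta)\le H(\theta^0)$.
\end{proof}

\subsection{Convergence to a neighbourhood of global minimizers}\label{app:opt}

Under Assumption~\ref{as:train},
\begin{equation}\label{eq:grad}
\|\nabla\cLwd(\theta)\|\ge\frac\lambda2\|\theta\|\qquad\text{for }r\le\|\theta\|\le R_\lambda.
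\end{equation}
If $\|\nabla\cL(\theta)\|\le\eL$, this is the triangle inequality. Otherwise dissipativity gives $\|\nabla\cLwd\|^2\ge(1-2\rho\lambda)\|\nabla\cL\|^2+\lambda^2\|\theta\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Separation gives $\|\theta^0\|\ge r$, so Lemma~\ref{lem:descent} applies. Let $K_1\le\infty$ be the first time at which $\dist(\theta^k,\cM_0)\le\epsilon_\eta$. Every step has length at most $\epsilon_\eta$, so for $k<K_1$ the polygon through $\theta^0,\dots,\theta^k$ misses $\cM_0$. If it ended in $B(r+\epsilon_\eta)$, we could push it slightly off the boundary of $B(R_\lambda)$, fixing its endpoints and still missing the compact set $\cM_0$. This would contradict separation. Thus $\|\theta^k\|\ge r$ for $k<K_1$. By \eqref{eq:descent} and \eqref{eq:grad}, each of these steps lowers $\cLwd\ge0$ by at least a fixed positive amount, so $K_1<\infty$.

Let $K_2\le\infty$ be the last time of this first visit to the $\epsilon_\eta$-neighbourhood of $\cM_0$. Since $\cM_0$ misses $B(r+\epsilon_\eta)$, we have $\|\theta^k\|\ge r$ for all $k\le K_2$.

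Both $\cL$ and $\nabla\cL$ vanish on $\cM$. For $\cA\in\{\cM,\cM_0\}$ and $\theta\in\bar B(R_\lambda)$, poly-smoothness therefore gives
\[
\|\nabla\cL(\theta)\|\le\sL_\cA\dist(\theta,\cA),\qquad\cL(\theta)\le\tfrac12\sL_\cA\dist(\theta,\cA)^2.
\]
Taking $\cA=\cM_0$ proves the last two claims. Taking $\cA=\cM$ and using \eqref{eq:grad}, we get, for $r\le\|\theta\|\le R_\lambda$,
\[
\cLwd(\theta)\le\frac\lambda4(\sL_\cM\zeta^2+2)\|\theta\|^2\le\frac{\sL_\cM\zeta^2+2}{\lambda}\|\nabla\cLwd(\theta)\|^2.
\]
Insert this in \eqref{eq:descent} and iterate.
\end{proof}

In the setting of Lemma~\ref{lem:descent}, the product estimate of [WKB, Theorem~1] is \eqref{eq:descent} iterated, with the rate there defined by $2\mu_{\lambda,s,X}/N=\|\nabla\cLwd(\theta^s)\|^2/\cLwd(\theta^s)$. This rate is positive for $s<k$ whenever $\|\theta^k\|\ge r>0$. Otherwise $\theta^s=\theta^k$ would be stationary, contrary to \eqref{eq:grad}.

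\section{Generalization}

\subsection{Prediction variation error}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U=\frac{2Q_V}\lambda\cLwd(\theta^{K_0})$. Since $\cLwd(\theta)\ge\frac\lambda2\|\theta_L\|^2$,
\begin{equation}\label{eq:U}
0\le V(\theta^{K_0})\le Q_V\|\theta_L^{K_0}\|^2\le U.
\end{equation}
By \eqref{eq:decay} and $|q|\le1$,
\[
V(\theta^{K_0+k})\le U+\frac{\Lambda_V}\lambda G\le q^kV(\theta^{K_0})+2U+\frac{\Lambda_V}\lambda G.
\]
As $0<2-\eta\sL_\lambda\le2$, this proves \eqref{eq:each}. If $\|\theta^0\|\ge\eL/\lambda$, use \eqref{eq:line} in place of \eqref{eq:decay}, and the gradient term is absent.

For \eqref{eq:main}, take $q=1-2\eta\lambda\in[-1,1]$, sum over $V_{\rm pre},V_0,\dots,V_{L-1}$, and multiply by $3(L+1)$. The stated $C_{\rm grad}$ suffices because each of the weights $1/2$ and $1/(\ell+2)$ is at least $1/(L+1)$. The term containing $\eah$ is nonnegative.
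\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Unrolling $\theta^{j+1}=(1-\eta\lambda)\theta^j-\eta\nabla\cL(\theta^j)$ gives
\[
\|\theta^{K_0+k}-t\theta^{K_0}\|\le\eta G\sum_{j=0}^{k-1}(1-\eta\lambda)^j\le\frac G\lambda.
\]
Both points lie in $B$, so \eqref{eq:QL} gives \eqref{eq:compare} and $V(t\theta^{K_0})\le t^2Q_V\|\theta_L^{K_0}\|^2$.
\end{proof}

\subsection{Supplementary results on the constants}

Nothing in this subsection is used in the proof of Theorem~\ref{thm:main}. In both examples, $d=N=1$, $\Omega=\Omega_1=(-1,1)$, the training and population distributions are uniform, $y_1=0$, and $\rho=\delta=1$. The last layer is a scalar $c$. Each block has the form $u\mapsto b\,\sigma(a)u$, with inner weight $a$, outer weight $b$, and a nonzero polynomial $\sigma$.

These networks satisfy the structural hypotheses of [WKB]. The blocks are polynomial, and the origin minimizes $\cL$. The last block has $2>Nd$ parameters, and the derivative $c\,\sigma(a)u$ of the output in its outer weight is generically nonzero. Each block is linear in $u$ and $b$, and its Euler residual in $a$ is bounded on bounded sets. For $S$, we add the entries of the Hessian of $\cL$ after replacing each coefficient by its absolute value and each variable by the norm of its block.

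\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $L=2$ and $\sigma(a)=a$, so that $\eah=0$ and
\[
f(\theta;x)=c(1+b_1a_1)(1+b_0a_0)x.
\]
Let $\eL=\lambda$, let $\eta$ be strictly below its upper limit, and start at
\[
\theta^0=(a_0,b_0,a_1,b_1,c)=(1,-1,5,5,1).
\]
First put $x_1=0$. Then $\cL\equiv0$, so $R_\lambda^2=53$, $G=0$, and $\theta^k=t\theta^0$ with $t=(1-\eta\lambda)^k$. Since $\EE x^2=1/3$,
\[
\Elay(t\theta^0)=3\big(t^2+t^6+625\,t^6(1-t^2)^2\big).
\]
This equals $6$ at $t=1$. Each step multiplies $t^2$ by $(1-\eta\lambda)^2\ge2/3$, so some $k$ has $t^2\in[1/2,3/4]$. For that $k$,
\[
\Elay(\theta^k)\ge3\cdot625/128>14.
\]
On the other hand, $2-\eta\sL_\lambda\ge1$. With $K_0=0$ and $S_V\le1/(100\lambda)$, the right side of \eqref{eq:main} is at most
\[
6+27S_V\cdot\frac{53\lambda}2<13.2.
\]
Also $\|\theta^j\|>2=2\eL/\lambda$ for all $j\le k$.

These strict inequalities involve finitely many iterates. They persist under small changes of $x_1$, $\theta^0$, $\eta$, and the block scales. For small $x_1$ we have $\|\nabla\cL\|<\eL$ throughout $\bar B(8)$, so dissipativity continues to hold.
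\end{proof}

The same network contradicts [WKB, Lemma~12] directly. At $a_0=b_0=0$ we have $\ip{\nabla V_1}\theta=6V_1$, whereas that lemma asserts $\ip{\nabla V_1}\theta\ge10V_1$.

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
The hypothesis makes $t^{-\kappa}(V(t\theta)-\beta)$ nondecreasing on $(0,1]$. Hence $V(t\theta)\le t^\kappa V(\theta)+\beta$ for $0\le t\le1$. With $t=(1-\eta\lambda)^k$ and $z=\kappa\eta\lambda$,
\[
t^\kappa-(1-z)^k\le e^{-kz}-(1-z)^k\le(e^{-z}-1+z)\sum_{j\ge0}(1-z)^j\le\frac z2.
\]
The bound now follows from \eqref{eq:compare} and \eqref{eq:U}.

The function $V_{\rm pre}$ is a quadratic form, which gives $\kappa=2$ and $\beta=0$. For $V_0$, let $D=\theta_L(\varphi_0(\theta_0;x)-\varphi_0(\theta_0;\bar x))$. Assumptions~6 and~7 of [WKB] say that $\varphi_0$ is linear in its outer weights and that, on each cell, its inner weights satisfy $\|\nabla_{\theta_{0,\rm in}}\varphi_0\,\theta_{0,\rm in}-s\varphi_0\|\le\eah$ for some $s\ge s_{0,\rm in}$. Therefore $\|\nabla_\theta D\,\theta-(s+2)D\|\le2R_\lambda\eah$. Since $\EE\|D\|\le R_\lambda Q_{V_0}^{1/2}$ and $\kappa\ge4$,
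\[
\ip{\nabla V_0}\theta\ge\kappa V_0-4R_\lambda^2Q_{V_0}^{1/2}\eah\ge\kappa(V_0-\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diverge}]
Take $L=1$, so that $\cL=x_1^2F$ with $F=\frac12c^2(1+b\sigma(a))^2$. Let $\eta=1/2$ and $\lambda=x_1^3$, with $x_1>0$ small. After all other choices, take $\eL>\sup_{\bar B(R_\lambda)}\|\nabla\cL\|$, so that dissipativity holds vacuously.

\textbf{Step 1: leaving the ball.} Start with $\sigma(a)=\alpha-a$ and $\theta^0=(a,b,c)=(\alpha,1,1)$. In the coordinates $(a-\alpha,b,c)$, the gradient flow of $F$ does not depend on $\alpha$, and $\dot a(0)=1$. So there are $T,\Delta>0$, independent of $\alpha$, such that on $[0,T]$ the coordinate $a$ increases to $\alpha+3\Delta$ while $b,c>1/2$. Fix $\alpha>0$ with $\|\theta^0\|=\sqrt{\alpha^2+2}<\alpha+\Delta$.

GD is the Euler scheme with step $x_1^2/2$ for the field $-\nabla F-x_1\theta$, so it converges to this flow on $[0,T]$ as $x_1\to0$. In the same limit, $R_\lambda\to\|\theta^0\|$, while $\sup_{\bar B(R_\lambda)}\|\nabla\cLwd\|\to0$ and $\sL_\lambda\to0$. Fix $x_1$ so small that $\lambda<1/2$, $\sL_\lambda<1$, the arguments of $S$ in $\sL_\lambda$ are below $\alpha+\Delta$, and GD reaches $a>\alpha+2\Delta$ with $a>0$ and $b,c>1/2$ along the way. Choose $a_*\in(\alpha+\Delta,\alpha+2\Delta)$ different from all iterates $a^j$, and let $n$ be the first time with $a^n>a_*$.

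\textbf{Step 2: steepening outside the ball.} Replace $\sigma$ by $\alpha-a+(a/a_*)^p$. As the integer $p$ tends to infinity, the new term and its first two derivatives tend to zero uniformly on compact subsets of $(-a_*,a_*)$. So do the contributions of the new monomials to $S$ at arguments below $\alpha+\Delta$. Thus $\theta^0,\dots,\theta^n$, $R_\lambda$, and $\sL_\lambda$ tend to their previous values. Fix $a_{**}$ strictly between $a_*$ and the previous value of $a^n$. For large $p$, the learning rate is admissible and $\theta^n$ lies in
\[
\mathcal D=\{|a|>a_{**},\ |b|>1/2,\ |c|>1/2\}.
\]

\textbf{Step 3: divergence.} Let $P=(cb\sigma(a))^2$. As $p\to\infty$, uniformly on $\mathcal D$, the three ratios
\[
\frac{\sigma(a)}{(a/a_*)^p},\qquad\frac{a\sigma'(a)}{p\sigma(a)},\qquad\frac{1+b\sigma(a)}{b\sigma(a)}
\]
tend to $1$, and $P/w^2\to\infty$ for each coordinate $w\in\{a,b,c\}$. For a large fixed $p$, it follows that on $\mathcal D$
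\[
8w^2\le\tfrac14x_1^2P\le|w\,\partial_w\cL|\le4p\,x_1^2P.
\]
By the lower bound, every step after time $n$ at least doubles $|a|$, $|b|$, and $|c|$. The iterates therefore stay in $\mathcal D$, and $P$ increases to infinity. By the upper bound, $\|\nabla\cL(\theta^k)\|=o(P(\theta^k))$. Since $V_0=P\,\EE(x-x_1)^2$, we obtain
\[
V_0(\theta^k)\to\infty,\qquad\max_{j\le k}\|\nabla\cL(\theta^j)\|=o(V_0(\theta^k)).
\]
This contradicts \eqref{eq:main} with $K_0=0$ for any constants. Entering $\mathcal D$ at time $n$ is an open condition, and the estimates on $\mathcal D$ have slack, so the conclusion persists under small changes of $x_1$, $\theta^0$, $\eta$, and the block scale.
\end{proof}

\end{document}
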